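# Learning a finite class of distributions in every smooth f-divergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimating a density known to be one of $M$ candidates is a basic problem in learning theory. The best error attainable from $n$ samples with probability $1-\delta$ is known for Hellinger distance and for KL. As far as we know it has been open for other unbounded f-divergences, including reverse KL and $\chi^2$. We determine it, up to constant factors, for every f-divergence with positive curvature at 1, with no assumption on the candidates. For example, the error is of order $(M+\log(1/\delta))/n$ for reverse KL and $\sqrt M\log(1/\delta)/n$ for $\chi^2$. Two explicit estimators attain all the rates.

## 1 Introduction

Generative models are trained and judged with many different divergences. Maximum likelihood targets KL. The variance of importance sampling is governed by $\chi^2$. Reverse KL and its relatives penalize outputs which are implausible under the data distribution. All of these are f-divergences (Ali and Silvey, 1966; Csiszár, 1967), and up to scale they agree when density ratios are close to one.

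The usual starting point for a statistical theory is a finite class of $M$ candidate densities containing the truth. In squared Hellinger distance the optimal error is of order $\log(M/\delta)/n$ (Le Cam, 1973; Birgé, 1983). KL is harder because density ratios may be unbounded, and its optimal high-probability rate was found only recently (Compton et al., 2026). These results leave open which other divergences can be learned, and whether the cost stays logarithmic in $M$.

We answer both questions with an explicit formula for the minimax error (§3). If the penalty for overestimating the density is bounded, the dependence on $M$ ranges from logarithmic to almost linear. If that penalty is unbounded, however slowly it grows, the dependence is at least linear. If the penalties for overestimating and underestimating are both unbounded, no finite guarantee is possible.

The upper bounds rest on three tools for controlling density ratios (§4). The central one is a confidence set whose members cluster tightly around its *least* likely member. One estimator adds mass to this density and the other removes mass from it (§5). We relate the results to earlier work in §6 and prove the lower bounds in Appendix A.

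## 2 Density estimation with f-divergences

This section sets up the problem and records some elementary inequalities.

### 2.1 Problem formulation

Let $f:(0,\infty)\to[0,\infty)$ be convex and twice differentiable at 1, with $f(1)=f'(1)=0$ and $f''(1)>0$. Rescaling $f$ only rescales the error, so we assume $f(4)\le1$ and $f(1/4)\le1$. For a true density $p$ and an estimate $q$, let
$$D_f(p,q)=\int\varphi(p,q),\qquad \varphi(a,b)=b\,f(a/b).$$

The learner knows a class $\{p_1,\dots,p_M\}$ of densities on a $\sigma$-finite measure space, with repetitions allowed. It observes independent samples $X_1,\dots,X_n$ from an unknown member $p=p_{i^*}$. It may use randomization and may output any density $q$. An estimator is *$\varepsilon$-accurate* if $\Pr(D_f(p,q)>\varepsilon)\le\delta$ for every $p$ in the class. The minimax error is
$$\varepsilon_f(n,M,\delta)=\sup_{\text{classes}}\ \inf\{\varepsilon<\infty:\text{an $\varepsilon$-accurate estimator exists}\},$$
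where $\inf\emptyset=\infty$.

Throughout, $M\ge2$, $0<\delta\le1/16$ and $\eta=\log(1/\delta)$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants which depend only on $f$.

### 2.2 Left and right penalties

We treat the two kinds of mismatch separately, using the representation of Shannon et al. (2020) with the ratio in place of its logarithm. For $u\ge1$, define the *right penalty* $s_+(u)=f(u)/u$ and the *left penalty* $s_-(u)=f(1/u)$. Both are continuous, and strictly increasing by convexity. We have
$$\varphi(a,b)=\begin{cases}a\,s_+(a/b),&a\ge b,\\ b\,s_-(b/a),&a\le b.\end{cases}\tag{1}$$
With $s_\pm(\infty)$ defined as limits and $\varphi(0,0)=0$, this also covers vanishing densities.

The function $f(u)/(\sqrt u-1)^2$ extends to a positive continuous function on $(0,\infty)$. Together with (1) and monotonicity, this gives
$$\varphi(a,b)\gtrsim(\sqrt a-\sqrt b)^2\quad\text{for all }a,b\ge0,\tag{2}$$
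$$\varphi(a,b)\lesssim(\sqrt a-\sqrt b)^2\quad\text{if }a\le4b\text{ and }b\le4a.\tag{3}$$
In (3), the condition $b\le4a$ can be dropped if $s_-$ is bounded, and the condition $a\le4b$ can be dropped if $s_+$ is bounded.

For nonnegative integrable functions, write $h(g,g')=\|\sqrt g-\sqrt{g'}\|_2$. If $\pi$ is a density and $h(g,\pi)\le1/4$, then $q=g/\int g$ satisfies
$$g/2\le q\le2g,\qquad h(q,\pi)\le2h(g,\pi).\tag{4}$$
Both claims follow from $h(q,g)=|(\int g)^{1/2}-1|\le h(g,\pi)$.

## 3 Minimax rates

In this section we state the main result and evaluate it for familiar divergences.

### 3.1 The general formula

Let $U_+>4$ solve $f(U_+)=M$. If $s_-$ is unbounded, let $U_->4$ solve $f(1/U_-)=M$. Define
$$B_\pm=\max_{4\le u\le U_\pm}\frac{s_\pm(u)}{\log u},\qquad \Gamma_+=\frac{M}{U_+}\,\eta+B_+\log U_+,\qquad \Gamma_-=M+B_-\,\eta.$$
Call $s_+$ *regular* if $s_+(u)/\log u$ is within constant factors of a monotone function on $[4,\infty)$.

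**Main result.** *There is a constant $C$, depending only on $f$, for which the following hold.*

- *(a) Suppose $s_-$ is bounded and $n\ge C\Gamma_+$. Then $\varepsilon_f(n,M,\delta)\lesssim\Gamma_+/n$. If in addition $s_+$ is regular or $n\ge M\log M$, then*
$$\varepsilon_f(n,M,\delta)\asymp\Gamma_+/n.$$
- *(b) Suppose $s_-$ is unbounded, $s_+$ is bounded and $n\ge C\Gamma_-$. Then*
$$\varepsilon_f(n,M,\delta)\asymp\Gamma_-/n.$$
- *(c) If both penalties are unbounded, then $\varepsilon_f(n,M,\delta)=\infty$ for every $n$.*

We will often use $B_\pm\gtrsim1$ and $M/U_+=s_+(U_+)\gtrsim1$. Since $\log M\le M/U_++\log U_+$, these imply
$$\log M+\eta\lesssim\Gamma_\pm.\tag{5}$$
For regular $s_+$, the maximum defining $B_+$ is attained at an endpoint up to a constant factor. Hence $B_+\log U_+\lesssim\log U_++M/U_+$. As $U_+\lesssim M$, the formula simplifies to
$$\Gamma_+\asymp\log M+\frac M{U_+}\,\eta.\tag{6}$$

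### 3.2 Rates for common divergences

A divergence has *tail weights* $(L,R)$ if $f''(u)$ is asymptotic to a positive multiple of $u^{-L}$ at zero and of $u^{R-3}$ at infinity (Shannon et al., 2020). Integrating twice shows that, for $u\ge4$, $s_+(u)$ is of order $1$, $\log u$ or $u^{R-2}$ according as $R<2$, $R=2$ or $R>2$. The same holds for $s_-$ with $L$. In particular $s_+$ is regular, and we obtain:

- For $R<2$, $R=2$ and $R>2$, the quantity $M/U_+$ is of order $1$, $\log M$ and $M^{(R-2)/(R-1)}$ respectively.
- For $L=2$ and $L>2$, the quantity $B_-$ is of order $1$ and $M/\log M$ respectively.

| tail weights | examples | order of $n\,\varepsilon_f(n,M,\delta)$ |
|---|---|---|
| $L<2,\ R<2$ | squared Hellinger, Jensen-Shannon | $\log M+\log(1/\delta)$ |
| $L<2,\ R=2$ | KL | $\log M\cdot\log(1/\delta)$ |
| $L<2,\ R>2$ | Pearson $\chi^2$ ($R=3$) | $M^{(R-2)/(R-1)}\log(1/\delta)$ |
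| $L=2,\ R<2$ | reverse KL, $\mathrm{KL}(\frac{p+q}2\,\Vert\,p)$ | $M+\log(1/\delta)$ |
| $L>2,\ R<2$ | Neyman $\chi^2$ | $M+\frac{M}{\log M}\log(1/\delta)$ |
| $L\ge2,\ R\ge2$ | Jeffreys | $\infty$ |

*Table 1: Minimax rates. Each finite entry is valid once $n$ exceeds a constant multiple of that entry. The first two rows recover known results.*

The Rényi divergence of order $\alpha>1$ is, when small, comparable to an f-divergence with tail weights $(2-\alpha,1+\alpha)$. Its rate is therefore $M^{1-1/\alpha}\log(1/\delta)/n$.

## 4 Tools to control density ratios

This section develops three probabilistic bounds, none of which involves $f$.

### 4.1 A confidence set and its least likely member

Let $\Lambda_i=\prod_tp_i(X_t)$. Discard all candidates with $\Lambda_i=0$; almost surely this keeps $i^*$. For the remaining candidates define
$$W_{ij}=\frac n4h^2(p_i,p_j)+\sum_{t=1}^n\log\cosh\Big(\frac14\log\frac{p_j(X_t)}{p_i(X_t)}\Big),$$
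$$S=\Big\{i:\ \sum_j\sqrt{\Lambda_j/\Lambda_i}\;e^{W_{ij}}\le M/\delta\Big\}.$$
Both terms of $W_{ij}$ are nonnegative.

*With probability at least $1-\delta$, the set $S$ contains $i^*$.* To see this, note that $\sqrt r\cosh(\frac14\log r)=\frac12(r^{1/4}+r^{3/4})$. Counting discarded terms as zero, the $j$th term of the sum for $i=i^*$ has expectation
$$e^{nh^2(p,p_j)/4}\Big(\int\tfrac12\big(p^{3/4}p_j^{1/4}+p^{1/4}p_j^{3/4}\big)\Big)^n.$$
For $x,y\ge0$,
$$\tfrac12(x^4+y^4)-\tfrac12(x^3y+xy^3)=\tfrac12(x-y)^2(x^2+xy+y^2)\ge\tfrac38(x^2-y^2)^2.$$
So the integral is at most $1-\frac38h^2(p,p_j)$, and the expectation is at most 1. Markov's inequality gives the claim.

Let $o$ minimize $\Lambda_i$ over $S$. We call $\pi=p_o$ the *pivot* and write $w_i=W_{oi}$. Since $o\in S$ and $\Lambda_i\ge\Lambda_o$ for all $i\in S$,
$$\sum_{i\in S}e^{w_i}\le M/\delta.\tag{7}$$
In particular, if $i^*\in S$ then
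$$n\,h^2(p,\pi)\le4(\log M+\eta).\tag{8}$$
Moreover, let $I\subseteq S$ with $|I|\le K$, where $1\le K\le M$. Applying $w\le\tau+e^{w-\tau}$ with $\tau=\log(M/K)+\eta$ gives
$$\sum_{i\in I}w_i\le K\big(1+\log(M/K)+\eta\big).\tag{9}$$
Thus $\sum_{i\in S}w_i\lesssim M\eta$. Bounding each term separately would lose a factor $\log M$ at constant confidence.

### 4.2 Progressive mixtures

For a group $G$ of at most $m$ candidates, let $\bar p_{G,t}$ be the posterior mean density given $X_1,\dots,X_{t-1}$ under the uniform prior on $G$. If all likelihoods in $G$ vanish, use the prior mean. The progressive mixture is $\bar p_G=\frac1n\sum_t\bar p_{G,t}$.

For $0<\lambda\le1/2$, define
$$\psi(a,b)=(1-\lambda)a+\lambda b-a^{1-\lambda}b^\lambda,\qquad\Delta(p,q)=\int\psi(p,q)=1-\int p^{1-\lambda}q^\lambda.$$
*If $i^*\in G$, then with probability at least $1-\delta$,*
$$n\,\Delta(p,\bar p_G)\le\lambda\log m+\eta.\tag{10}$$

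To prove this, put $\rho_t=\int p^{1-\lambda}\bar p_{G,t}^{\lambda}$, which is almost surely positive. By successive conditioning,
$$\prod_t\rho_t^{-1}\big(\bar p_{G,t}(X_t)/p(X_t)\big)^\lambda$$
has mean 1, so it is at most $1/\delta$ with probability at least $1-\delta$. Also $\prod_t\bar p_{G,t}(X_t)=|G|^{-1}\sum_{i\in G}\Lambda_i\ge\Lambda_{i^*}/m$. On that event, therefore,
$$\sum_t(1-\rho_t)\le-\sum_t\log\rho_t\le\lambda\log m+\eta.$$
Convexity of $\Delta$ in its second argument gives (10).

We will combine (10) with two pointwise bounds:
$$\psi(a,b)\ge\lambda(\sqrt a-\sqrt b)^2,\tag{11}$$
$$\psi(a,b)\gtrsim a\min\{1,\lambda\log(a/b)\}\quad\text{if }a>2b.\tag{12}$$
The first follows from $a^{1-\lambda}b^\lambda\le(1-2\lambda)a+2\lambda\sqrt{ab}$. For the second, put $d=\log(a/b)$ and $d'=\min\{d,1/\lambda\}\ge\log2$. Then
$$\frac{\psi(a,b)}a=\lambda\int_0^de^{-\lambda y}\big(1-e^{-(1-\lambda)y}\big)\,dy,$$
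and the integrand is at least $(1-2^{-1/4})/e$ on $[d'/2,d']$.

### 4.3 Unions of threshold sets

Fix measurable functions $y_1,\dots,y_M$ with values in $[0,\infty]$. Consider sets $T=E_1\cup\dots\cup E_M$, where each $E_i$ is empty or has the form $\{y_i\ge\tau_i\}$. Let $p(T)$ be the probability of $T$ and let $N(T)$ be the number of samples in $T$. *With probability at least $1-\delta$, all such sets satisfy*
$$n\,p(T)\le4N(T)+8M+4\log(1/\delta).\tag{13}$$

The proof approximates each $T$ from inside by a member of a small fixed family. For a vector $a$ of $M$ nonnegative integers, set $T_0(a)=\emptyset$ and $T_i(a)=T_{i-1}(a)\cup E_i(a)$. Here $E_i(a)$ is empty if $a_i=0$. Otherwise it is $\{y_i\ge\tau\}$ for the largest $\tau\in[0,\infty]$ with
$$n\,p\big(\{y_i\ge\tau\}\setminus T_{i-1}(a)\big)\ge a_i.$$
If some $\tau$ satisfies this, a largest one does, by continuity of measure from above. Call $a$ *admissible* if the construction succeeds at every step.

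For admissible $a$ we have $n\,p(T_M(a))\ge|a|$, where $|a|=\sum_ia_i$. Hence $\mathbb E\,e^{-N(T_M(a))}\le e^{-(1-1/e)|a|}\le e^{-|a|/2}$, and
$$\mathbb E\sum_{a\text{ admissible}}e^{|a|/4-N(T_M(a))}\le(1-e^{-1/4})^{-M}\le5^M.$$
So with probability at least $1-\delta$, every admissible $a$ has
$$|a|\le4N(T_M(a))+7M+4\log(1/\delta).$$

Now take any $T=\bigcup_iE_i$ and define recursively $a_i=\lfloor n\,p(E_i\setminus T_{i-1}(a))\rfloor$. This vector is admissible and $E_i(a)\subseteq E_i$, so $N(T_M(a))\le N(T)$. A point of $T$ lies in $E_i\setminus T_{i-1}(a)$ for the first $i$ such that $E_i$ contains it. Thus $n\,p(T)\le|a|+M$, which proves (13).

## 5 Optimal estimators

We now prove the upper bounds. Both estimators are deterministic, and output $p_1$ whenever the construction is undefined. Each analysis has failure probability at most $2\delta$. Running the estimator with $\delta/2$ corrects this and changes $\eta$ only by a constant factor.

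### 5.1 Adding mass when the left penalty is bounded

Write $U=U_+$, $B=B_+$ and $A=s_+(U)=M/U$. Then $A/\log U\le B\le A$. Set $\lambda=B/(2A)$, so that
$$\lambda\le1/2,\qquad1/\lambda\le2\log U,\qquad1/\lambda\lesssim A.\tag{14}$$

Before seeing the data, split the candidates into $K=\lceil M/m\rceil$ groups of size at most $m=\lceil U^2\rceil$. Call a group $G$ *active* if it contains some $i\in S$ with $n\Delta(p_i,\bar p_G)\le\lambda\log m+\eta$. For each active group fix one such index $i_G$. The estimator is
$$q=\frac g{\int g},\qquad g=\max\Big\{\pi,\ \max_{G\text{ active}}\bar p_G,\ \frac2U\max_{i\in S}p_i\Big\}.$$
We work on the event that $i^*\in S$ and that (10) holds for the group $G^*$ containing $i^*$. On this event $G^*$ is active.

We first bound the Hellinger error. Since $2/U\le1$, the positive part of $\sqrt{2p_i/U}-\sqrt\pi$ is at most $\sqrt{2/U}\,|\sqrt{p_i}-\sqrt\pi|$. Bounding a maximum by a sum gives
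$$n\,h^2(g,\pi)\le\sum_{G\text{ active}}n\,h^2(\bar p_G,\pi)+\frac2U\sum_{i\in S}n\,h^2(p_i,\pi).$$
By (9), the last term is at most $8A(1+\eta)\lesssim\Gamma_+$.

For an active group, (11) and the triangle inequality through $p_{i_G}$ give
$$n\,h^2(\bar p_G,\pi)\le2(\log m+\eta/\lambda)+8w_{i_G}.$$
Apply (9) to the indices $i_G$, using $M/K\le m$ and $\log m\le3\log U$. The sum over active groups is then at most a constant times
$$K\Big(\log U+\frac\eta\lambda\Big)\le\Big(1+\frac AU\Big)\Big(\log U+\frac\eta\lambda\Big)\lesssim\log U+A\eta+A\eta\,\frac{\log U}U\lesssim\Gamma_+,$$
where we used (14).

Thus $n\,h^2(g,\pi)\lesssim\Gamma_+$, and (4) applies once $n\ge C\Gamma_+$. Together with (5) and (8), it gives $h^2(p,q)\lesssim\Gamma_+/n$. Since $s_-$ is bounded, (3) shows that the region $\{p\le4q\}$ contributes $\lesssim\Gamma_+/n$ to $D_f(p,q)$.

Now consider the region $\{p>4q\}$. From $q\ge g/2$ we get $p/q\le U$ and $p/q\le2p/\bar p_{G^*}$. The latter implies $p>2\bar p_{G^*}$ and $\log(p/q)\le2\log(p/\bar p_{G^*})$. By the definitions of $A$ and $B$, and then by (12),
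$$\varphi(p,q)=p\,s_+(p/q)\le p\min\Big\{A,\ 2B\log\frac p{\bar p_{G^*}}\Big\}\lesssim A\,\psi(p,\bar p_{G^*}).$$
By (10), this region contributes $\lesssim A(\lambda\log m+\eta)/n\lesssim\Gamma_+/n$. This proves the upper bound in (a).

### 5.2 Removing mass when the left penalty is unbounded

Write $U=U_-$ and $B=B_-$, so that $M/\log U\le B$. Let $v_i=2\pi/p_i\in[0,\infty]$, with $v_i=0$ where $\pi=0$. Define
$$y_i=\begin{cases}s_-(v_i),&v_i\ge4,\\0,&v_i<4.\end{cases}$$

If $v_i\ge4$ then $\log(\pi/p_i)\ge\max\{\log2,\frac12\log v_i\}$. Also $\log\cosh(z/4)\gtrsim z$ for $z\ge\log2$. The second term of $W_{oi}$ therefore gives, for $i\in S$,
$$\sum_{t:\ v_i(X_t)\ge4}\log v_i(X_t)\lesssim w_i.\tag{15}$$

Let $\tau_0=s_-(4)\le1$, and let $\Theta$ be the set of numbers $2^j\tau_0<M$ with $j=0,1,\dots$. For a vector $\theta=(\theta_i)_{i\in S}$ with entries in $\Theta\cup\{M\}$, put
$$T_\theta=\bigcup_{i\in S}\{y_i\ge\theta_i\}.$$
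Call $i\in S$ *near* if $w_i\le2\eta$, and *far* otherwise. Set $\theta^0_i=M$ for near $i$ and $\theta^0_i=\tau_0$ for far $i$, and write $T^0=T_{\theta^0}$. Among the finitely many $\theta\le\theta^0$, choose one which maximizes
$$J(\theta)=n\,\pi(T_\theta)-16N(T_\theta),$$
and write $T\supseteq T^0$ for the resulting set. The estimator $q$ is $\pi$ conditioned on the complement of $T$. The objective favors removing regions where the pivot predicts far more samples than were seen.

We begin with two facts about the initial set:
$$N(T^0)\lesssim\Gamma_-,\qquad\sum_{t:\ X_t\notin T^0}y_i(X_t)\lesssim B\eta\quad\text{for all }i\in S.\tag{16}$$
They follow by treating near and far indices separately:

- For near $i$ we have $\{y_i\ge M\}=\{v_i\ge U\}$. By (15) this set contains $\lesssim\eta/\log U$ samples, so the near indices together contribute $\lesssim M\eta/\log U\le B\eta$ to $N(T^0)$. Outside $T^0$, any nonzero value of $y_i$ is at most $B\log v_i$, so (15) also gives the second bound.
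- For far $i$ we have $\{y_i\ge\tau_0\}=\{v_i\ge4\}$. By (15) this set contains $\lesssim w_i\le2(w_i-\eta)\le2\delta e^{w_i}$ samples. By (7), the far indices together contribute $\lesssim M$. Outside $T^0$ we have $y_i=0$.

Next we show that little mass is removed. The functions $y_i$ depend on the data only through the pivot. Apply (13) at confidence level $\delta/M$ to each of the $M$ possible pivots, and also assume $i^*\in S$. Since $\pi(T_\theta)\le2p(T_\theta)+2h^2(p,\pi)$, (8) gives, for every $\theta$,
$$n\,\pi(T_\theta)\le8N(T_\theta)+H,\qquad H=16(M+\log M+\eta)\lesssim\Gamma_-.$$
For the maximizer $\theta$ it follows that
$$-16N(T^0)\le J(\theta^0)\le J(\theta)\le2H-n\,\pi(T).$$
By (16), $n\,\pi(T)\lesssim\Gamma_-$.

For $g=\pi\mathbf 1_{T^c}$ we have $h^2(g,\pi)=\pi(T)$. Once $n\ge C\Gamma_-$, (4), (5) and (8) give $q\le2\pi$ and $h^2(p,q)\lesssim\Gamma_-/n$. Since $s_+$ is bounded, (3) shows that the region $\{q\le4p\}$ contributes $\lesssim\Gamma_-/n$ to $D_f(p,q)$.

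It remains to control the region $\{q>4p\}$. Write $y=y_{i^*}$. For every $\tau\in\Theta$,
$$n\,\pi(\{y\ge\tau\}\setminus T)\le16N(\{y\ge\tau\}\setminus T).\tag{17}$$
Indeed the set is empty if $\tau\ge\theta_{i^*}$, and otherwise (17) says that lowering $\theta_{i^*}$ to $\tau$ does not increase $J$. Outside $T$ we have $y\in\{0\}\cup[\tau_0,M)$, and hence
$$y/2\le\sum_{\tau\in\Theta}\tau\,\mathbf 1\{y\ge\tau\}\le2y.$$
Multiply (17) by $\tau$, sum over $\Theta$ and use (16). This gives
$$n\int_{T^c}\pi y\le64\sum_{t:\ X_t\notin T}y(X_t)\lesssim B\eta.$$

The region $\{q>4p\}$ lies outside $T$. On it $4<q/p\le v_{i^*}$, so $\varphi(p,q)=q\,s_-(q/p)\le2\pi y$. It therefore contributes $\lesssim B\eta/n$. This proves the upper bound in (b).

## 6 Discussion

Here we interpret the rates, compare them with earlier results and list some consequences.

### 6.1 Why the two tails behave differently

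Suppose each candidate departs from a common background on its own rare region. To guard against underestimation, a learner can place a fraction $1/U_+$ of the possibly missing mass on every region. This costs $M/U_+$ times the mass of one region. To guard against overestimation it must remove most of the mass of every doubtful region, which costs $M$ times the mass of one region. So the growth of the right penalty sets the dependence on $M$. The growth of an unbounded left penalty affects only the price of high confidence.

### 6.2 Previous work on estimation rates

Compton et al. (2026) is the closest work. They find the optimal high-probability KL rate for our problem, with no bound on density ratios, and the KL entry of Table 1 is theirs. They also treat mixtures of the candidates, which we do not. The first row of the table follows from the classical Hellinger theory. To our knowledge the other finite rows and the general formula are new.

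Mourtada (2025), Louati (2025) and Agrawal (2020) give high-probability bounds in KL, $\chi^2$ and reverse KL respectively, for all distributions on a finite alphabet. Those bounds depend on the alphabet size, which here may be infinite. The floor $2p_i/U$ in §5.1 plays the role of smoothing in that literature, and the rare-symbol construction in §A.1 is of the kind Mourtada uses for KL. Kamath et al. (2015) show that smooth f-divergences have the same asymptotic risk, up to scale, when all probabilities are bounded away from zero.

Bousquet et al. (2019) ask which f-divergences allow finite classes to be learned agnostically with a constant approximation factor. That question concerns misspecification, whereas ours concerns the rate when the class contains the truth.

Several of our ingredients are borrowed:

- The progressive mixture is due to Barron (1987), Catoni (1997) and Yang (2000).
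- Exponential inequalities for fractional powers of likelihood ratios are standard (Zhang, 2006), as are confidence sets obtained from Markov's inequality (Wasserman et al., 2020).
- Chen et al. (2025) bound the probability that $p/q$ exceeds $u$ with a complexity term divided by $\log u$. The same effect appears in $B_+$.
- Inequality (13) is a version of the logarithm-free bounds for the closure algorithm (Auer and Ortner, 2007) and for sampling with discarding (Campi and Garatti, 2011).

El-Yaniv and Wiener (2010) obtain a rate of order $M/n$ for classifiers which may abstain but never err. This is analogous to our problem when candidates differ only in their supports. General density ratios need the data-dependent thresholds of §5.2.

### 6.3 Implications and limitations

- At constant confidence and small constant error, a class described by $b$ bits needs of order $b$ samples for KL, $2^{b/2}$ for Pearson $\chi^2$ and $2^b$ for reverse KL, in the worst case. Better reverse KL guarantees must use more than the size of the class.
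- The linear cost is not an artifact of zero probabilities, since the candidates in §A.3 have full support.
- For an irregular right penalty, our bounds match only when $n\ge M\log M$. For $C\Gamma_+\le n<M\log M$ we prove the upper bound, and the lower bound with the right side of (6) in place of $\Gamma_+$. This restriction affects no divergence in Table 1.
- Our estimators depend on $\delta$, and we make no claim about their computational cost. Divergences with a kink at 1, such as total variation, are outside our assumptions.

## A Lower bounds

This appendix completes the proof of the main result. Each construction uses a finite alphabet, with all unassigned mass placed on the symbol 0. By (2), there is a constant $c_0\in(0,1]$ such that
$$\varphi(a,b)\ge c_0\max\{a,b\}\quad\text{whenever }\max\{a,b\}\ge2\min\{a,b\}.\tag{18}$$

### A.1 An unseen symbol

We show that $\varepsilon_f\gtrsim A\eta/n$ in case (a), where $U=U_+$ and $A=M/U$.

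Let $b=\eta/4$ and $m=M-1$. Let $p_0$ be the point mass at 0. For $1\le i\le m$, let $p_i$ put mass $b/n$ on $i$. By (5) we may assume $n\ge2b$. The all-zero sample then has probability at least $e^{-2b}=\sqrt\delta$ under each $p_i$.

Suppose an estimator is $\varepsilon$-accurate with $\varepsilon=c_0Ab/(8n)$. When $D_f(p_0,q)\le\varepsilon$, (18) gives $\sum_{i\ge1}q(i)\le Ab/(8n)$. In that case at most $AU/8\le m/4$ symbols $i\ge1$ have $q(i)>b/(Un)$.

By averaging, there is an $i\ge1$ for which $q(i)\le b/(Un)$ has probability at least $\frac{15}{16}\cdot\frac34>\frac12$ given the all-zero sample. Under $p_i$ this event has probability greater than $\sqrt\delta/2>\delta$. On it, $D_f(p_i,q)\ge(b/n)s_+(U)=Ab/n>\varepsilon$, a contradiction.

### A.2 Raised symbols in a background

Let $u\ge4$, and let $k,m$ be positive integers with $m^k\le M$. Put
$$z=\log\frac m{2e(1+f(u))},\qquad b=\frac z{8\log(2u)},\qquad a=\frac b{2u}.$$
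*If $z\ge4$ and $n\ge kmb$, then*
$$\varepsilon_f(n,M,\delta)\gtrsim\frac{kz\,s_+(u)}{n\log u}.\tag{19}$$

To prove this, let the reference distribution $p_0$ put mass $a/n$ on each pair in $\{1,\dots,k\}\times\{1,\dots,m\}$. For $\sigma\in\{1,\dots,m\}^k$, the candidate $p_\sigma$ raises the mass of each pair $(j,\sigma_j)$ to $b/n$. The symbol 0 contributes a nonpositive term to the KL divergence, so
$$n\,\mathrm{KL}(p_\sigma\Vert p_0)\le kb\log(2u)=kz/8.$$

Suppose an estimator is $\varepsilon$-accurate with $\varepsilon=c_0kb\,s_+(u)/(2n)$. Call a pair *listed* if its mass under $q$ is at least $2a/n$. An unlisted raised pair contributes at least $b\,s_+(u)/n$ to $D_f(p_\sigma,q)$. A listed unraised pair contributes at least $c_0a/n$. Hence $D_f(p_\sigma,q)\le\varepsilon$ implies the event $F$ that at least $k/2$ raised pairs are listed and at most $k(1+f(u))$ pairs are listed in total.

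Draw $\sigma$ uniformly. If the sample comes from $p_\sigma$, then $F$ has probability at least $15/16$. If it comes from $p_0$, the list is independent of $\sigma$. Given a list of the permitted size, the number of raised pairs in it is then a sum of independent indicators with mean at most $\mu=k(1+f(u))/m$. By the Chernoff bound, $F$ has probability at most $(2e\mu/k)^{k/2}=e^{-kz/2}$. Data processing for KL, applied to the indicator of $F$, gives
$$\frac{kz}8\ge\frac{15}{16}\cdot\frac{kz}2-\log2.$$
This is false for $kz\ge4$, which proves (19).

We apply (19) twice. First take $u=4$, $m=600$ and $k=\lfloor\log_{600}M\rfloor$. Then $z\ge4$ and $kmb\lesssim\log M\lesssim\Gamma_+$, so $\varepsilon_f\gtrsim(\log M)/n$ for $M\ge600$. For smaller $M$ the same bound follows from §A.1. Together with §A.1 and (6), this completes case (a) for regular $s_+$.

Next suppose $n\ge M\log M$. Take $k=1$ and $m=M$, and let $u$ attain the maximum defining $B_+$. Since $1+f(u)\lesssim f(u)\le uM/U_+$, we have $z\ge\log(U_+/u)-C_1$ for a constant $C_1$ depending on $f$. Choose $C_2$ so large that $\log U_+\ge C_2\log u$ implies $z\ge\frac12\log U_+\ge4$. There are two possibilities:

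- If $\log U_+\ge C_2\log u$, then (19) applies because $b\le\log M$. It gives $\varepsilon_f\gtrsim B_+(\log U_+)/n$.
- Otherwise $B_+\log U_+\le C_2s_+(u)\le C_2M/U_+$, and §A.1 gives the same bound.

Combined with §A.1, this completes case (a).

### A.3 A depleted symbol

In case (b), fix $u\in[4,U_-]$ and set
$$m=\lceil s_-(u)/2\rceil\le M-1,\qquad a=\max\Big\{\frac18,\ \frac\eta{8\log(2u)}\Big\}.$$
Then $ma\lesssim\Gamma_-$, so we may assume $ma<n$. Let $p_0$ put mass $a/n$ on each of $1,\dots,m$. Let $p_i$ reduce the mass of $i$ to $a/(2un)$.

Suppose an estimator is $\varepsilon$-accurate with $\varepsilon=c_0a\,s_-(u)/(8n)$. When $D_f(p_0,q)\le\varepsilon$, (18) shows that at most $s_-(u)/8\le m/4$ symbols $i\ge1$ have $q(i)<a/(2n)$. By averaging and Markov's inequality, there is an $i\ge1$ for which the event
$$F=\{q(i)\ge a/(2n)\ \text{ and }\ N(\{i\})\le4a\}$$
has probability at least $\frac{45}{64}-\frac14>\frac14$ under $p_0$.

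On $F$, the likelihood ratio of $p_i$ to $p_0$ is at least $(2u)^{-\lfloor4a\rfloor}\ge\sqrt\delta$. So under $p_i$ the event $F$ has probability greater than $\sqrt\delta/4\ge\delta$. On $F$ we also have $D_f(p_i,q)\ge a\,s_-(u)/(2n)>\varepsilon$, a contradiction.

Thus $\varepsilon_f\gtrsim a\,s_-(u)/n$. Taking $u=U_-$ gives $\varepsilon_f\gtrsim M/n$. Taking $u$ to attain the maximum defining $B_-$ gives $\varepsilon_f\gtrsim B_-\eta/n$. This completes case (b).

### A.4 Two unbounded penalties

Let $p_0$ be the point mass at 0, and let $p_1$ put mass $1/(2n)$ on 1. If both penalties are unbounded, finite error requires $q(1)=0$ under $p_0$ and $q(1)>0$ under $p_1$. An accurate estimator must therefore output $q(1)=0$ with probability at least $1-\delta$ on the all-zero sample. That sample has probability at least $1/2$ under $p_1$. The error under $p_1$ is then infinite with probability at least $(1-\delta)/2>\delta$. This proves case (c).
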